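# The Cost of the Low-Noise Entropy Expansion of a Hidden Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain on $s$ letters, with positive transition probabilities, is observed through a weakly noisy memoryless channel. We consider formulas for the $k$-th low-noise coefficient of its entropy rate that are built from matrix entries, real functions and sums, and that hold for all alphabets. For every $k\ge2$, the least number of summation indices such a formula must keep open at once is exactly $\lfloor(3+\sqrt{8k+9})/2\rfloor$. The known finite-chain formula uses about $k/2$. The coefficient can be computed in $s^{O(\sqrt k)}$ arithmetic operations. Assuming the Exponential Time Hypothesis, no exact algorithm has an exponent of smaller order, even for a symmetric chain and a symmetric channel.

**Key words:** Hidden Markov Process, entropy rate, series expansion, replicas, lower bounds

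## 1 Introduction

A *Hidden Markov Process (HMP)* is the standard model for a correlated message received through a noisy channel [1]. Its entropy rate determines how far the received stream can be compressed. No general closed expression for this rate is known, so for a good channel it is natural to expand it in powers of the noise level $\epsilon$.

For a binary source the first order was found in [2, 3]. Zuk, Kanter and Domany [4] wrote the entropy as a derivative with respect to a replica number $n$, taken at $n=1$. They reached the eleventh order by conjecturing that the $k$-th coefficient is given exactly by a chain of $\lceil(k+3)/2\rceil$ symbols. This was later proved for every finite alphabet [5, 6, 7, 8].

The sources that motivate [4] emit letters or words, so their alphabet size $s$ is large. The finite-chain method then sums over about $s^{k/2}$ strings. A footnote in [4] remarks that the cost of the computation can be reduced, and [6] asks for efficient methods at higher orders and on larger alphabets. For a fixed alphabet there is no exponential barrier (see the Appendix). The question is therefore which power of $s$ must be paid at order $k$. We know of no earlier lower bound for this power, and of no earlier method that makes it sublinear in $k$.

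In Sec. 2 we define the *width* of a formula, which is the number of indices it keeps open at once. Our main result is that the least width of a formula for the $k$-th coefficient, valid for all positive chains and all channels, is

$$\nu(k)=\left\lfloor\frac{3+\sqrt{8k+9}}2\right\rfloor=\sqrt{2k}+O(1)\qquad(k\ge2).$$

Sec. 3 constructs a formula of this width. In Sec. 4 we construct two processes that have different $k$-th coefficients, although every narrower formula takes the same value on both. No complexity assumption is needed. The same construction shows that two evaluations of the coefficient count the cliques of size $\nu(k)$ in a graph.

In Sec. 5 we restrict to the direct analogue of the model of [4], a symmetric chain sent through a symmetric channel. A width of order $\sqrt k$ is still necessary. Under the Exponential Time Hypothesis, an exponent of this order is necessary for every exact algorithm. Sec. 6 is a summary.

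Several tools come from graph theory. Our two processes are a weighted version of the twisted pair of Cai, Fürer and Immerman [9], and Lemma 3 adapts the known relation between such pairs and treewidth [10, 11]. The principle that a linear combination of graph sums is as hard as its hardest term is due to [12], with a counterpart for the number of indices in [13]. Parity arguments like Lemma 1 appear in [14, 15]. These results do not say which graphs occur in the entropy at a given order. What is new here is the exact extremal width at order $k$, the proof that the extremal graphs survive at $n=1$, and the construction for the symmetric channel.

## 2 A Hidden Markov Process and the Width of its Expansion

### 2.1 The entropy rate and its coefficients

The source is a stationary Markov chain on $s\ge2$ letters. Its transition matrix $P$ has positive entries, and its stationary distribution is $\pi$. The channel turns a letter $x$ into $r$ with probability $W(x,r)$, where

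$$W=I+\epsilon T .$$

Here $T$ has zero row sums and non-negative off-diagonal entries. We call $(P,T)$ a *model*. The *symmetric channel* is $T(x,r)=1/s-1_{x=r}$. For $s=2$ it is the channel of [4], with flip probability $\epsilon/2$.

A string $R=(r_1,\dots,r_N)$ is received with probability

$$Q(R)=\sum_{x_1,\dots,x_N}\pi(x_1)\prod_{i=2}^NP(x_{i-1},x_i)\prod_{i=1}^NW(x_i,r_i).\tag{1}$$

Put $H_N=-\sum_RQ(R)\log Q(R)$ and $H=\lim H_N/N$. We use the following known theorem ([5], [7], and Theorem 2.6 in the arXiv version of [8]). The function $H$ is analytic at $\epsilon=0$, and its coefficients in $H=\sum_kH^{(k)}\epsilon^k$ satisfy

$$H^{(k)}=[\epsilon^k]\,(H_N-H_{N-1}),\qquad N=\left\lceil\frac{k+3}2\right\rceil=\left\lfloor\frac k2\right\rfloor+2 .\tag{2}$$

From now on $k\ge2$, and $N$ has this value.

### 2.2 Counting the open indices

A *formula* is built from real constants and the entries $P(x,y)$, $T(x,y)$, $\pi(x)$ and $1_{x=y}$, where $x,y$ are indices. Two operations are allowed:

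- applying an arbitrary real function to finitely many formulas;
- summing a formula over an index, which runs over the alphabet.

An index is *open* in a subformula if it occurs there without being summed. The *width* is the largest number of open indices in any subformula. There is no limit on the length. This is the tensor language of [16].

A formula of width $q$ is evaluated by filling in tables with at most $s^q$ entries. For example, ${\rm tr}\,P^j$ has a formula of width at most 3 for every $j$. If the hidden letters in (1) are summed from left to right, eq. (2) becomes a formula of width $N+1$.

Let $w\ge3$ be the largest integer with

$$\binom w2\le k+1 .\tag{3}$$

Solving the quadratic inequality gives $\nu(k)=w+1$.

**Theorem 1:** *Let $k\ge2$.*

*(a) There is a formula of width at most $\nu(k)$ that gives $H^{(k)}$ for every model. It can be evaluated in $2^{O(k)}s^{\nu(k)}$ operations. These are arithmetic operations, together with logarithms when $k=2$.*

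*(b) There are two models on one alphabet of $2^{O(\sqrt k)}$ letters, each with symmetric $P$ and $T$, whose coefficients $H^{(k)}$ differ. Every formula of width less than $\nu(k)$, with no index left open, takes the same value on both.*

The table compares the two widths.

| order $k$ | 2 | 3 | 4 | 5 | 8 | 9 | 11 | 100 |
|---|---|---|---|---|---|---|---|---|
| finite chain, $N+1$ | 4 | 4 | 5 | 5 | 7 | 7 | 8 | 53 |
| optimum, $\nu(k)$ | 4 | 4 | 4 | 5 | 5 | 6 | 6 | 15 |

## 3 A Formula of Width $\nu(k)$

**Expanding in bursts:** Insert $W=I+\epsilon T$ in (1), and let $S$ be the set of sites at which $\epsilon T$ is chosen. The maximal intervals of $S$ are its *bursts*. For an interval $J=[a,b]$ define

$$z_J=\frac{\sum_{x_a,\dots,x_b}P(r_{a-1},x_a)\,T(x_a,r_a)\,P(x_a,x_{a+1})\cdots T(x_b,r_b)\,P(x_b,r_{b+1})}{\prod_{i=a}^{b+1}P(r_{i-1},r_i)} .\tag{4}$$

At the ends of the chain we read $P(r_0,y)=\pi(y)$ and $P(y,r_{N+1})=1$. If $Q_0$ is the value of $Q$ at $\epsilon=0$, then

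$$Q=Q_0(1+\xi),\qquad \xi=\sum_{S\ne\emptyset}\epsilon^{|S|}\prod_{J\ {\rm burst\ of}\ S}z_J ,$$

and therefore

$$-H_N=\sum_RQ\log Q_0+\sum_RQ_0\,(1+\xi)\log(1+\xi).\tag{5}$$

The first sum contributes to $H_{N-1}-H_N$ the amount

$$\sum_{x,x',r,r'}\pi(x)P(x,x')W(x,r)W(x',r')\log P(r,r').$$

This is quadratic in $\epsilon$, and its coefficients have width at most $4\le\nu(k)$.

The coefficient of $\epsilon^k$ in the second sum is a linear combination of terms

$$\sum_RQ_0(R)\,z_{J_1}\cdots z_{J_p},\qquad |J_1|+\dots+|J_p|=k ,\tag{6}$$

with rational weights that do not depend on the model. The intervals may now overlap or repeat.

When the intervals are listed by left end, they are specified by a non-decreasing sequence of at most $k$ sites and by their sequence of lengths. Hence there are $2^{O(k)}$ monomials in the $z_J$ of total length at most $k$. Multiplying out truncated series gives the weights in $2^{O(k)}$ steps. The same applies to $H_{N-1}$, so it remains to evaluate one term (6).

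**Choosing a window:** Let $\ell_m$ be the number of intervals in (6) of length at least $m$. Then $\sum_m\ell_m=k$. If $\ell_m\ge w+1-m$ held for all $1\le m\le w-1$, we would have

$$k\ge w+(w-1)+\dots+2=\binom{w+1}2-1,$$

contrary to the choice of $w$. We can therefore fix $m$ with

$$1\le m\le w-1,\qquad m+\ell_m\le w .\tag{7}$$

Call an interval *short* if its length is less than $m$, and *long* otherwise.

For a short interval, compute $z_J$ by summing $x_a,\dots,x_b$ in this order. The sum over $x_i$ involves $r_{a-1},\dots,r_i$, the index $x_i$, and one more index, $x_{i+1}$ or $r_{b+1}$. These are at most $|J|+3\le m+2\le w+1$ indices. The result depends on at most $m+1$ consecutive received letters.

The factors of $Q_0$ and of the denominators in (4) also depend on at most $m+1$ consecutive received letters each. We call these factors, and the short $z_J$, *local*.

**The sweep:** We now build up (6) as a running product, in stages $t=1,\dots,N$. Each long interval has its own hidden indices. At the start of stage $t$, the open indices are among $r_t,\dots,r_{t+m-1}$, together with at most one hidden index for each long interval. A stage has two steps.

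1. Take in turn each long interval $[a,b]$ containing $[t,t+m-1]$. Multiply in the unused factors of its numerator from left to right, up to and including $T(x_{t+m-1},r_{t+m-1})$. Sum each $x_i$ as soon as $P(x_i,x_{i+1})$ has been included.

2. For the long intervals with $b=t+m-1$, multiply in $P(x_b,r_{b+1})$ and sum $x_b$. For those with $a=t+1$, multiply in $P(r_t,x_a)$. Multiply in all unused local factors containing $r_t$. Every factor containing $r_t$ has now been used, so sum $r_t$.

In step 1 at most $m$ received indices are open. The interval being treated has at most two open hidden indices, and every other long interval has at most one. In step 2 the open received indices are among $r_t,\dots,r_{t+m}$, and each long interval has at most one open hidden index.

In both steps at most $m+\ell_m+1\le w+1$ indices are open, by (7). The term has $O(k)$ factors, so it costs $O(ks^{w+1})$ operations. Finding $\pi$ costs $O(s^3)$. This proves Theorem 1(a). $\square$

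For $k\ge3$ and rational $P,T$, the coefficient $H^{(k)}$ is rational. Each table entry is a sum of products of $O(k)$ entries of $P,T,\pi$ or their inverses. Its bit length is therefore polynomial in $k$ and the input size. The Appendix removes the prefactor $2^{O(k)}$, at the price of a constant factor in the exponent.

## 4 Lower Bounds Derived Using a Twisted Pair of Processes

A wide term in (6) does not by itself give a lower bound. It might cancel against other terms, or admit a narrower expression. We exclude both possibilities with two models that first differ at one chosen graph.

### 4.1 Building the two models

A *diagram* $\Gamma$ is a graph made of the following parts.

- The *spine* is a path $v_1,\dots,v_L$ with $L\ge3$. The vertex $v_i$ sits at site $i$.
- An *arc* from $v_a$ to $v_b$, where $b\ge a+2$, is a path through new *inner* vertices, one at each of the sites $a+1,\dots,b-1$. Several arcs may have the same ends.
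- An inner vertex may be joined by a *rung* to the spine vertex at its site.

The edges of the spine and of the arcs are called *bonds*. The *order* of $\Gamma$ is its number of inner vertices. The diagram is *admissible* if it has at least two arcs from $v_1$ to $v_L$, and every spine vertex meets at least three bonds or at least two rungs.

Fix an admissible diagram of order $k$, with $V$ vertices and $M$ edges. Since $2(L-2)\le k$, we have $L\le N$ and $V,M=O(k)$.

Give each vertex $u$ a non-empty finite set $D_u$ of values. Give each edge a constraint, that is, a set of allowed pairs of values for its ends. Let $\Omega$ be the number of assignments of values that satisfy all constraints.

The letters of our alphabet are the triples $(u,d,\sigma)$. Here $u$ is a vertex and $d\in D_u$. The vector $\sigma$ assigns a sign $\sigma_e=\pm1$ to each edge $e$ at $u$, subject to $\prod_e\sigma_e=1$. We say that this letter lies *above* $u$. The alphabet size is

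$$s=\sum_u|D_u|\,2^{\deg u-1}.\tag{8}$$

Choose a further sign $\eta_e$ for each edge. For a bond $e=uu'$ and an allowed pair $(d,d')$, put

$$A\big((u,d,\sigma),(u',d',\sigma')\big)=\eta_e\,\sigma_e\sigma'_e .$$

All other entries of $A$ are zero. Define $B$ in the same way from the rungs. Both matrices are symmetric. Their rows sum to zero, because all degrees are at least 2 and so each $\sigma'_e$ averages to zero. For $0<\delta<1$,

$$P(x,y)=\frac{1+\delta A(x,y)}s,\qquad T(x,y)=\frac{1+\delta B(x,y)}s-1_{x=y}\tag{9}$$

is thus a model with uniform $\pi$. If there are no rungs, its channel is the symmetric channel.

The *untwisted* model, marked $+$, has all $\eta_e=1$. The *twisted* model, marked $-$, has $\eta_e=-1$ on exactly one edge.

### 4.2 The entropy distinguishes the models

Let $F$ be a multigraph without loops or isolated vertices, with each edge labelled as a bond or a rung. Place independent uniform letters on its vertices. Let $\tau_\pm(F)$ be the expectation of the product of $A$ over the bonds and $B$ over the rungs. Put $\gamma=\prod_u(2^{\deg u-1}/s)$.

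**Lemma 1:** *If $F$ has at most $M$ edges, then $\tau_+(F)-\tau_-(F)$ equals $2\gamma\Omega$ times the number of label-preserving isomorphisms from $F$ to $\Gamma$.*

*Proof.* Split the expectation according to the map $\phi$ that sends a vertex of $F$ to the vertex of $\Gamma$ under its letter. Only maps taking bonds to bonds and rungs to rungs contribute. Let $c_e$ be the number of edges sent to $e$, and let $c_{i,e}$ be the number of these that meet the vertex $i$ of $F$.

The sum over the signs at $i$ vanishes unless the numbers $c_{i,e}$, for $e$ at $\phi(i)$, all have the same parity. For any edge $e$ at $u$ we have $c_e=\sum_{\phi(i)=u}c_{i,e}$. So in a non-zero term, $c_e$ has the same parity for all edges at $u$. Since $\Gamma$ is connected, the parity is the same for all edges.

The term depends on $\eta$ only through $\prod\eta_e^{c_e}$. It therefore contributes to the difference only if every $c_e$ is odd. With at most $M$ edges, this forces $c_e=1$ for all $e$.

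Each vertex $i$ then has $c_{i,e}=1$ for some edge at $\phi(i)$, and hence for all of them. It follows that exactly one vertex is sent to each $u$, so $\phi$ is an isomorphism. Its contribution to $\tau_\pm$ is $\pm\gamma\Omega$. $\square$

**Lemma 2:** *Take $\delta=s^{-V}(10N)^{-(k+M+2)}$. There is a rational number $\kappa\ne0$, computable from $\Gamma$ and $s$ in time polynomial in $k$ and $\log s$, such that*

$$\big|H_+^{(k)}-H_-^{(k)}-\kappa\,\Omega\big|\le|\kappa|/10 .\tag{10}$$

*Proof.* Put $g(R)=s^NQ(R)$, and let $\langle\cdot\rangle$ denote the uniform average over $R$. Then $H_N=N\log s-\langle g\log g\rangle$. By (1) and (9),

$$g(R)={\bf E}\Big[\prod_{i<N}\big(1+\delta A(x_i,x_{i+1})\big)\prod_{i\in S}\big(1+\delta B(x_i,r_i)\big)\Big].\tag{11}$$

Here $S$ contains each site independently with probability $\epsilon$. The $x_i$ are independent and uniform for $i\in S$, and $x_i=r_i$ for $i\notin S$.

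For now regard $\delta$ as a variable. The polynomial $g-1$ is divisible by $\delta$. Hence each coefficient in $(\epsilon,\delta)$ of $g^n=\sum_l\binom nl(g-1)^l$ is a polynomial in $n$. Its derivative at $n=1$ is the corresponding coefficient of $g\log g$. This is the replica representation of [4], and it allows us to work with large integer $n$.

**The replica graph:** Take $n$ independent sets $S_1,\dots,S_n$ and form a random multigraph $\mathcal R$. It has *received* vertices $r_1,\dots,r_N$, and a *hidden* vertex $x_i^\alpha$ for each $i\in S_\alpha$. A rung joins $x_i^\alpha$ to $r_i$. Each replica $\alpha$ has its own path of $N-1$ bonds, which passes through $x_i^\alpha$ when $i\in S_\alpha$ and through $r_i$ otherwise.

Multiplying out $n$ copies of (11) gives

$$\langle g_\pm^n\rangle={\bf E}\sum_F\delta^{|F|}\tau_\pm(F),$$

where $F$ runs over the sets of edges of $\mathcal R$. By Lemma 1,

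$$\langle g_+^n\rangle-\langle g_-^n\rangle=2\gamma\Omega\,\delta^M\,{\bf E}\,{\rm Emb}(\Gamma,\mathcal R)+O(\delta^{M+1}).\tag{12}$$

Here ${\rm Emb}$ counts the embeddings that preserve labels and are injective on vertices and on edges.

**Counting embeddings:** A hidden vertex meets at most two bonds and one rung. By admissibility, the spine must therefore go to received vertices. Bonds join neighbouring sites, so the spine occupies $L$ consecutive sites, in one of two directions. There are $2(N-L+1)$ such placements.

An arc from $v_a$ to $v_b$ has $b-a$ bonds, so it passes straight through the sites between its ends. The received vertices at these sites are already occupied. Its inner vertices thus go to hidden vertices, all of one replica. The images of its rungs are then determined.

Call an arc or a single spine bond a *strand*. Two strands *overlap* if they both span some step $(i,i+1)$. Given the placement, an embedding amounts to choosing a replica for each strand. Overlapping strands must receive different replicas, since a replica has only one bond per step.

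Such a choice is realized in $\mathcal R$ exactly when, for each strand and its replica $\alpha$, the inner sites lie in $S_\alpha$ and the end sites do not. Strands in the same replica share at most an end site. The conditions are therefore consistent, and they require exactly $k$ distinct pairs $(i,\alpha)$ to satisfy $i\in S_\alpha$. Their probability is $\epsilon^k+O(\epsilon^{k+1})$.

To count the choices, list the strands by left end, beginning with two arcs from $v_1$ to $v_L$. Let $d_j$ be the number of earlier strands that overlap the $j$-th. They all span its first step, so they have distinct replicas. The number of choices is thus

$$\chi(n)=\prod_j(n-d_j).$$

We have $d_1=0$, $d_2=1$, and $d_j\ge2$ for $j\ge3$. So $n=1$ is a simple root, and

$$\chi'(1)=\prod_{j\ge3}(1-d_j)$$

is a non-zero integer.

The same count applies to the chain of length $N-1$, with $2(N-L)$ placements. Differentiating (12) at $n=1$ and using (2), we get

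$$H_+^{(k)}-H_-^{(k)}=\kappa\Omega+O(\delta^{M+1}),\qquad\kappa=-4\gamma\,\chi'(1)\,\delta^M.\tag{13}$$

**The remainder:** For complex $|\epsilon|,|\delta|\le1/(10N)$, eq. (11) gives

$$|g-1|\le(1+2|\epsilon|)^N\big((1+|\delta|)^{2N}-1\big)\le e^{1/5}(e^{1/5}-1)<0.28 .$$

Hence $|g\log g|<1/2$, for both chain lengths. The difference between the two values of $H_N-H_{N-1}$ is therefore holomorphic and bounded by 2 in this region. By Cauchy's estimate, its coefficient of $\epsilon^k\delta^j$ has modulus at most $2(10N)^{k+j}$.

For the stated $\delta$, the remainder in (13) is consequently at most

$$4(10N)^{k+M+1}\delta^{M+1}=\frac{4s^{-V}\delta^M}{10N}\le\frac{|\kappa|}{10},$$

since $\gamma\ge s^{-V}$ and $|\chi'(1)|\ge1$. $\square$

### 4.3 Narrow formulas do not distinguish the models

A *bramble* [11] is a family of connected vertex sets, any two of which intersect or are joined by an edge.

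**Lemma 3:** *Suppose $\Gamma$ has a bramble such that every set of at most $q$ vertices is disjoint from some member. Then every formula of width at most $q$, with no index left open, has the same value on the two models.*

*Proof.* Write $[e]$ for the model twisted at $e$. If distinct edges $e,e'$ meet at $u$, reversing $\sigma_e$ and $\sigma_{e'}$ in all letters above $u$ is an isomorphism from $[e]$ to $[e']$. Now let $e,e'$ be any edges that meet a connected set $X$. Composing such maps gives an isomorphism from $[e]$ to $[e']$ that keeps every letter above its vertex and fixes all letters not above $X$.

We prove the following by induction on subformulas $\varphi$. Let $\mathbf y$ assign letters to the open indices of $\varphi$. Let $X$ be a member of the bramble with no letter of $\mathbf y$ above it, and let $e$ be an edge that meets $X$. Then

$$\varphi^{+}(\mathbf y)=\varphi^{[e]}(\mathbf y).$$

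A matrix entry differs between these models only if its two letters lie above the two ends of $e$. One of those ends is in $X$, so the claim holds for entries. Applying a function preserves the claim, as does summing over an index that is not open.

It remains to treat $\varphi=\sum_y\psi$ with $y$ open in $\psi$. Then $\varphi$ has at most $q-1$ open indices. Split the sum according to the vertex $u$ under $y$. For each $u$, choose a member $X'$ that avoids $u$ and the vertices under $\mathbf y$. Choose an edge $e'$ that meets both $X$ and $X'$. Then

$$\sum_{y\ {\rm above}\ u}\psi^{[e]}(\mathbf y,y)=\sum_{y\ {\rm above}\ u}\psi^{[e']}(\mathbf y,y)=\sum_{y\ {\rm above}\ u}\psi^{+}(\mathbf y,y).$$

The first equality uses the isomorphism, which fixes $\mathbf y$. The second is the induction hypothesis for $X'$ and $e'$. This proves the claim. The lemma follows because $\Gamma$ is connected, so all the models $[e]$ are isomorphic. $\square$

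### 4.4 The extremal diagram

Take $L=w$. Add an arc from $v_1$ to $v_j$ for each $j=3,\dots,w$, and one extra arc from $v_1$ to $v_w$. Give all their inner vertices rungs. This diagram is admissible, and its order is

$$\sum_{j=3}^w(j-2)+(w-2)=\binom w2-1\le k .$$

Raise the order to $k$ by adding fewer than $w$ *padding* arcs from $v_1$ to $v_3$. All degrees are then $O(\sqrt k)$.

Let $X_1=\{v_1\}$ and $X_2=\{v_2\}$. For $3\le j\le w$, let $X_j$ consist of $v_j$ and the inner vertices of the original arc ending at $v_j$. Let $X_{w+1}$ consist of the inner vertices of the extra arc. These $w+1$ sets are disjoint and connected.

Any two of them are joined by an edge. The spine joins $X_1$ to $X_2$. For $3\le j\le w$, a bond joins $X_j$ to $v_1$, and rungs join it to $v_2,\dots,v_{j-1}$. The set $X_{w+1}$ is adjacent to every spine vertex. The sets thus form a bramble, and any $w$ vertices miss one of them.

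Give every vertex a single value and allow all pairs. Then $\Omega=1$, and $s=2^{O(\sqrt k)}$ by (8). Lemma 2 shows that $H_+^{(k)}\ne H_-^{(k)}$. Lemma 3 shows that all formulas of width at most $w=\nu(k)-1$ agree on the two models. This proves Theorem 1(b). $\square$

Other constraints on the same diagram give a statement about arbitrary algorithms.

**Theorem 2:** *Let $k\ge3$, and let $G$ be a graph with $h$ vertices. The number of cliques of size $\nu(k)$ in $G$ can be read off from $H^{(k)}$ for two rational models on $s\le2^{O(\sqrt k)}h$ letters. The reduction takes time $s^2\,{\rm poly}(k,\log s)$.*

*Proof.* Let the vertices in $X_1,\dots,X_{w+1}$ take values in the vertex set of $G$. Give the inner vertices of the padding arcs a single value. Require equality along edges inside one $X_j$, and adjacency in $G$ along edges between different $X_j$. Impose nothing else. Then $\Omega$ is $(w+1)!$ times the number of cliques. By (10), it is the integer nearest to $(H_+^{(k)}-H_-^{(k)})/\kappa$. $\square$

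The best known exponent for counting cliques of size $q$ is $\omega q/3+O(1)$, where $\omega$ is the exponent of matrix multiplication [17]. An algorithm for $H^{(k)}$ with exponent $c\sqrt{2k}$ for all large $k$, where $c<\omega/3$, would improve on it.

## 5 The Symmetric Channel

The diagram of Sec. 4.4 uses rungs, so it stores part of its structure in the channel. We now allow only the source to vary.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $h$ variables cannot be decided in time $O(2^{ch})$ [18]. We use a known consequence, stated as Theorem 3.1 in [19]. Under ETH there is $\beta>0$ such that 3-colourability of graphs with $h$ vertices and maximum degree 4 cannot be decided in time $O(2^{\beta h})$.

**Theorem 3:** *Restrict to the symmetric channel and to positive symmetric matrices $P$.*

*(a) For $k\ge256$, every formula that gives $H^{(k)}$ for all such models has width at least $\lfloor k^{1/4}\rfloor^2/8$.*

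*(b) Assume ETH. There are constants $\theta>0$ and $k_0$ with the following property. For no fixed $k\ge k_0$ can $H^{(k)}$ be computed exactly, for rational $P$, in time $s^{\theta\sqrt k}$ times a polynomial in the bit length of the entries.*

*(c) If $k$ is part of the input, written in unary, exact computation of $H^{(k)}$ is #P-hard under Turing reductions.*

Without rungs, an arc connects only its two ends. Joining all pairs of $L$ spine vertices takes order about $L^3$, which would give only $k^{1/3}$. We need a well-connected network whose total length along the line is $O(L^2)$. We use a form of the dragonfly network [20]. Deducing hardness from routing follows [19, 21], and the intermediate stop in our routes follows [22].

**The diagram:** Let $m=\lfloor k^{1/4}\rfloor\ge4$ and $L=m^2$. For $1\le a,b\le m$, write $(a,b)$ for the spine vertex at site $(a-1)m+b$. The vertices with a given $a$ form *block* $a$.

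Declare two spine vertices *linked* if they lie in one block, or if they are $(a,b)$ and $(b,a)$ with $a\ne b$. Join each linked pair by an arc, unless a spine bond already joins it. Add two arcs from $v_1$ to $v_L$, and no rungs. Every spine vertex meets at least $m-1\ge3$ bonds, so the diagram is admissible. Its order is at most

$$m\binom m2\cdot m+\binom m2\cdot m^2+2m^2\le m^4\le k .$$

Pad it to order $k$ as before.

**Proof of (a):** The connected vertex sets containing more than half of the spine form a bramble. Let $Y$ be any set of fewer than $m^2/8$ vertices. Replace each inner vertex in $Y$ by one end of its arc, and call the resulting set $Y'$.

For each of the $m^4$ ordered pairs of spine vertices, consider the route

$$(a,b),\quad(a,c),\quad(c,a),\quad(c,d).$$

Consecutive entries are equal or linked, so the route defines a walk in $\Gamma$. A given spine vertex occupies a given position in exactly $m^2$ routes. Hence fewer than $m^4/2$ routes meet $Y'$.

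Some starting vertex therefore has more than $m^2/2$ routes that avoid $Y'$. The union of their walks is a member of the bramble and avoids $Y$. Lemmas 2 and 3, with $\Omega=1$, now give (a).

**Proof of (b):** Let $G$ have $h$ vertices and maximum degree 4. Assign each vertex of $G$ a *home* on the spine, with at most $t=\lceil h/m^2\rceil$ vertices per home. Orient the edges of $G$ arbitrarily.

For each pair $(a,a')$, distribute the edges going from block $a$ to block $a'$ as evenly as possible among labels $c=1,\dots,m$. An edge with label $c$, from home $(a,b)$ to home $(a',b')$, receives the route

$$(a,b),\quad(a,c),\quad(c,a),\quad(c,a'),\quad(a',c),\quad(a',b').$$

A spine vertex is first or last in at most $4t$ routes. Prescribing one of the four middle entries fixes the label and one of the two end blocks. At most $4mt$ edges leave or enter a block. Summing over the $m$ choices of the other block, we find at most $4t+m$ routes with that entry.

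Now give each vertex of $\Gamma$ a *bag* of vertices of $G$:

- A spine vertex receives the vertices whose home it is, and the tails of all edges routed through it.
- An inner vertex of a linking arc receives the bag of the arc's left end.
- Every other inner vertex receives the empty bag.

Each bag has at most $t+4t+4(4t+m)=21t+4m$ elements.

Let $D_u$ be the set of proper 3-colourings of the subgraph induced by the bag of $u$. If one of these sets is empty, $G$ is not 3-colourable and we stop. Otherwise, require the colourings at adjacent vertices of $\Gamma$ to agree wherever both are defined.

The bags containing a given vertex of $G$ form a non-empty connected set in $\Gamma$. Both ends of each edge of $G$ lie in the bag at the home of its head. Hence $\Omega$ is the number of proper 3-colourings of $G$.

For fixed $k$, eq. (8) gives $s=O(3^{21h/m^2})$. The matrix entries have $O(h)$ bits, and the models can be written down in time $s^2\,{\rm poly}(h)$. By Lemma 2, two values of $H^{(k)}$ determine $\Omega$.

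Take $\theta=\beta/100$ and $k_0=\max(256,4/\theta^2)$, so that $\theta\sqrt k\ge2$. We have $\sqrt k\le(m+1)^2\le2m^2$. An algorithm as in (b) would thus decide 3-colourability in time

$$3^{42\theta h}\,{\rm poly}(h)=O(2^{\beta h}),$$

which contradicts ETH.

**Proof of (c):** Counting independent sets in graphs of maximum degree 3 is #P-hard [23]. Given such a graph with $h\ge4$ vertices, use its vertices as the spine of a new diagram without rungs. Represent each of its edges by a spine bond or an arc. Add further arcs from $v_i$ to $v_{i+2}$ for all $i\le h-2$, and two from $v_1$ to $v_h$. The diagram is admissible, has bounded degrees, and has order $O(h^2)$.

Let the spine vertices, and the inner vertices of the representing arcs, take the values 0 and 1. Give all other vertices a single value. On each representing arc, require equality along all bonds but the last. On that last bond, and on each representing spine bond, forbid the pair $(1,1)$.

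Then $\Omega$ counts the independent sets, and $s=O(h^2)$. Lemma 2 gives a polynomial-time reduction with two queries. $\square$

## 6 Summary

The finite-chain method gives the $k$-th low-noise coefficient of the entropy rate with about $k/2$ open indices. For positive chains and general memoryless channels, this number can be lowered to $\lfloor(3+\sqrt{8k+9})/2\rfloor$ for every $k\ge2$, and no further. For the symmetric channel the least width is still of order $\sqrt k$, although we have not determined its constant. Under ETH, the best exponent of $s$ for an exact algorithm is also of order $\sqrt k$.

The reductions need the coefficient only to ${\rm poly}(k)\log s$ binary places, by (10). They do not exclude fast estimates of low precision.

## Appendix

We show that, for all $s\ge2$ and $k\ge3$, the coefficient $H^{(k)}$ can be computed in $s^{O(\sqrt k)}$ arithmetic operations.

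Modulo $\epsilon^{k+1}$, the function $(1+\xi)\log(1+\xi)$ is a polynomial of degree $k$ in $1+\xi$. By (2) and (5), it suffices to compute $\sum_RQ_0(1+\xi)^n$ for $0\le n\le k$, for the two chain lengths.

Put $m=\lceil\sqrt k\rceil$. Weight each $S\subseteq[1,i]$ by $\epsilon^{|S|}$ and by $z_J$ for every burst ending before $i$. Define a vector $u_i$ with $m+s$ coordinates.

- For $0\le j<m$, let $u_i(j)$ be the total weight of the sets whose burst containing $i$ has length $j$. Here $j=0$ means $i\notin S$.
- For a letter $x$, use the sets in which this burst has length at least $m$. Multiply each weight by the factors of (4) for that burst up to site $i$. Set $x_i=x$ and sum the earlier hidden indices. The total is $u_i(x)$.

Then $u_i$ is a linear function of $u_{i-1}$, with coefficients depending only on $\epsilon$ and $r_{i-m},\dots,r_i$. Likewise $1+\xi$ is a linear form in $u_N$, with coefficients depending on the last $m$ letters.

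The coordinate $u_i(j)$ is divisible by $\epsilon^j$, and $u_i(x)$ is divisible by $\epsilon^m$. Give these coordinates the grades $j$ and $m$. Monomials of total grade above $k$ vanish modulo $\epsilon^{k+1}$. The number of remaining monomials of degree at most $k$ is at most

$$(k+1)^2\,p(k)\,(s+1)^{k/m}=s^{O(\sqrt k)},$$

where $p(k)=e^{O(\sqrt k)}$ is the number of partitions of $k$.

For each remaining monomial $\mu$ and each value of the last $m$ letters, store the sum of $Q_0(r_1,\dots,r_i)\,\mu(u_i)$ over the earlier letters, modulo $\epsilon^{k+1}$. To update this table, substitute the linear recursion into $\mu$. Multiply out one factor at a time, discarding monomials of grade above $k$. Then multiply by the next factor of $Q_0$ and sum over the oldest letter. Each update costs $s^{O(\sqrt k)}$ operations, and the final table gives the required sums. $\square$

With $m=1$, this recursion is a form of the usual replica transfer matrix for Rényi entropies of integer order (compare [24]). It then has at most $\binom{k+s+1}{s+1}$ monomials, which is polynomial in $k$ when $s$ is fixed. This is why the lower bounds require a growing alphabet.
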